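# A Square-Root Law for Valid Predictive Inference under Interventions on an Unknown Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction interval for the outcome of an intervention needs calibration data that resemble that intervention. With $p$ perturbable genes, one perturbation per cell and no model, this takes order $p\log p$ cells. Placing many perturbations in each cell is cheaper, but it contaminates every calibration set, and existing guarantees restrict how perturbations interact. We show that no such restriction is needed, and we determine how much can be saved. Consider any causal model, with unknown graph, arbitrary mechanisms and latent confounders, in which perturbations change distinct mechanisms by at most $\kappa$ in $\chi^2$-divergence. The goal is a valid interval, within $\varepsilon$ of the oracle level, for each of $p$ targets under every combination of at most $s$ perturbations. We prove that the minimax number of cells is

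$$
\Theta\!\left(\min\Big\{p,\ \sqrt{\kappa p}\,\log^{3/2}(1/\varepsilon)\Big\}^{s}\ \frac{\log p}{\varepsilon^2}\right).
$$

At fixed accuracy and strength, $\sqrt p\log p$ cells therefore calibrate all single perturbations, and $p\log p$ cells calibrate all pairs. The upper bound uses a non-adaptive design, learns no graph, and covers descendant and non-descendant targets alike. The lower bound holds for all adaptive designs. The same rate governs learning which perturbations affect which targets.

## 1 Introduction

Conformal prediction turns any predictor into intervals with finite-sample coverage, provided that calibration and test scores are exchangeable (Vovk et al., 2005). Interventions break exchangeability. Asiaee, Aryan and Long (2026) restore it by calibrating only on interventions that leave the target unaffected. They bound the coverage lost when a fraction $\delta$ of the selected interventions do affect the target, and they argue that the required intervention–target labels are easier to learn than a causal graph.

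Their guarantee concerns unaffected targets and single perturbations, and its correction needs an externally supplied bound on $\delta$. They list descendant targets, deployable contamination bounds, combinatorial perturbations and experimental design as open. Behind all four lies one question: *how much interventional data does valid and tight calibration require when the graph is unknown?*

**Motivating application: multiplexed perturbation screens.** The cost of a Perturb-seq screen grows with the number of cells sequenced (Dixit et al., 2016; Replogle et al., 2022). Experimenters reduce it by delivering several perturbations to each cell (Gasperini et al., 2019; Yao et al., 2024). A cell carrying perturbation $a$ then also carries others, which may affect the same target and interact with $a$. Almost every calibration cell is potentially contaminated.

Causal structure controls this contamination even when the structure is unknown. Changes to distinct mechanisms are orthogonal, so the disturbance from $k$ random perturbations among $p$ has size about $k\sqrt{\kappa/p}$, whatever the graph does with them. A cell can thus serve about $\sqrt{p/\kappa}$ experiments at once. We show that in the worst case it cannot serve more.

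**Contributions.**

1. **The minimax cost of calibration.** Theorem 1 gives matching upper and lower bounds, including logarithmic factors, in the number of genes, the perturbation strength and the accuracy. It holds for every fixed combination size. Corollary 1 gives the same rate for partial causal structure learning.
2. **Coverage without a contamination bound.** Theorem 2 gives finite-sample conformal coverage from a fully contaminated calibration set, with a correction that depends only on $p$, the dose and $\kappa$. In ordinary screens, Proposition 1 shows that the loss from a fixed contamination fraction vanishes as the calibration set grows.
3. **Algorithms.** Extrapolating over the dose attains the minimax rate. An audited version needs no bound on $\kappa$ and is valid for all but a prescribed fraction of queries, even if the causal model is wrong.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the main theorem, and Section 5 treats contaminated calibration. Sections 6 and 7 give the algorithms and the lower bound. Section 8 closes with limitations. The Supplementary Material contains all proofs.

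## 2 Related Work

**Conformal prediction under contamination.** Clarkson et al. (2024) analyze Huber contamination, and Asiaee et al. (2026) analyze misclassified causal strata. Wang (2026) studies trimming and certifies coverage with an independent clean audit sample, an idea we also use. These works allow arbitrary contaminating laws, so their worst-case loss does not vanish at a fixed contamination fraction. Cauchois et al. (2024) correct the conformal level for a known $f$-divergence between calibration and test laws. Theorem 2 uses a correction of that kind. Its new ingredient is a divergence bound valid for every graph.

**Causal discovery from interventional data.** With conditional independence oracles, $O(\log p)$ multi-node experiments identify a causal graph or its ancestral relations (Eberhardt et al., 2005; Kocaoglu et al., 2017). These results count experiments, and we count samples. Bello and Honorio (2018) answer path queries by intervening on each node separately, with $O(\varepsilon^{-2}\log p)$ samples per query at effect size $\varepsilon$. Even with samples shared across targets, the total is of order $p\,\varepsilon^{-2}\log p$. Acharya et al. (2018) learn all joint interventional laws from $\tilde O(p^2/\varepsilon^4)$ samples, for a known graph with bounded in-degree and bounded confounded components. That goal is stronger than ours, and so are the structural assumptions. Their Hellinger subadditivity inequality is a relative of our Lemma 1.

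**Combinatorial designs.** Compressed Perturb-seq (Yao et al., 2024) exploits sparse, low-rank and approximately additive effects. Agarwal et al. (2023) assume Fourier sparsity and low rank. Shyamal et al. (2025) formalize the random-dose designs used here and show that dose $1/2$ is nearly optimal when interactions have bounded order. With unrestricted interactions we find that the right dose is of order $p^{-1/2}$. We know of no earlier guarantee for all single-perturbation responses from $o(p)$ cells without a structural restriction on the responses.

**Origins of the techniques.** Orthogonality of changes to different factors of a joint law is standard in semiparametric theory (Tsiatis, 2006). That about $\sqrt p$ random changes among $p$ coordinates go unnoticed is the square-root law of covert communication (Bash et al., 2013), whose name we borrow. Cortez et al. (2022) interpolate in a treatment probability under bounded-degree interference, and Temme et al. (2017) extrapolate to zero noise in quantum computation. Our lower bound uses extremal polynomials and complex analysis in the spirit of population recovery (Polyanskiy et al., 2017).

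## 3 Interventional Prediction and Multiplexed Screens

A cell is described by a causal Bayesian network on a finite DAG. Node $v$ takes values in a standard Borel space and is drawn from a kernel $P_v(\cdot\mid x_{\mathrm{pa}(v)})$. Any number of nodes may be latent. The observed nodes include real targets $Y_1,\dots,Y_p$.

There are $p$ perturbations. Perturbation $b$ replaces $P_v$ by a kernel $Q_v(\cdot\mid x_{\mathrm{pa}(v)})$ at each node $v$ of a block $V_b$. The blocks are disjoint. Applying a set $I\subseteq[p]$ of perturbations gives the joint law $P_I$, so $P_\emptyset$ is the control law. The graph, blocks and kernels are unknown.

Define the *strength* of perturbation $b$ by

$$
\kappa_b=\prod_{v\in V_b}(1+\chi_v)-1,\qquad
\chi_v=\sup_x\ \chi^2\big(Q_v(\cdot\mid x)\,\|\,P_v(\cdot\mid x)\big).
$$

**Assumption 1 (Bounded average strength).** $\frac1p\sum_b\kappa_b\le\kappa$.

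Let $\mathcal M(p,\kappa)$ be the class of all such models. It imposes no faithfulness, sparsity, smoothness or bound on interaction order.

**Example 1 (Genomic perturbations).** Suppose a gene is silent with probability at least $\tau$ given any values of its parents. Its knockout $\mathrm{do}(X_b=0)$ then has strength at most $1/\tau-1$. Shifting an additive Gaussian noise by $z$ standard deviations has strength $e^{z^2}-1$, for any nonlinear dependence on the parents. Feedback over a finite horizon is covered by unrolling time and letting $V_b$ contain the copies of gene $b$.

### 3.1 Screens

A *screen* chooses sets $I_1,I_2,\dots$ and sees, for each cell $c$, the observed part of a fresh draw from $P_{I_c}$. Its choices may be randomized and adaptive, and it stops at a bounded stopping time $N$. Its *cost* is the supremum of $\mathbb E N$ over the model class.

A cell has *dose* $\theta$ if it receives each perturbation independently with probability $\theta$. It is a *carrier* of $A$ if $I\supseteq A$. We write $P_{A,\theta}$ for the law of a carrier of $A$ at dose $\theta$, averaged over its other perturbations.

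### 3.2 The calibration objective

Let $\mathcal A_s=\{A\subseteq[p]:|A|\le s\}$. For each query $(A,i)\in\mathcal A_s\times[p]$, fix a real score $R_{A,i}$ computed from the observed variables. A typical choice is $|Y_i-\hat f_i(A,X)|$, for covariates $X$ and a previously fitted predictor. Put

$$
F_{A,i}(y)=P_A(R_{A,i}\le y),\qquad q_{A,i}(\beta)=\inf\{y:F_{A,i}(y)\ge\beta\}.
$$

**Definition 1 (Calibration).** Thresholds $\hat q$ are *$\varepsilon$-calibrated* if, for every query,

$$
q_{A,i}(1-\alpha)\ \le\ \hat q_{A,i}\ \le\ q_{A,i}(1-\alpha+\varepsilon). \tag{1}
$$

The left inequality says that, given the data, $[\hat f_i\pm\hat q_{A,i}]$ covers a new cell receiving exactly $A$ with probability at least $1-\alpha$. The right inequality says that this interval is no wider than the oracle interval of level $1-\alpha+\varepsilon$.

Let $N^\star$ be the least cost of a screen that is $\varepsilon$-calibrated with probability at least $3/4$ in every model of $\mathcal M(p,\kappa)$. We take the worst case over observation spaces and scores, both of which the screen knows.

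## 4 The Square-Root Law

Write

$$
\Psi=\min\Big\{p,\ \sqrt{\kappa p}\,\log^{3/2}(1/\varepsilon)\Big\}.
$$

**Theorem 1 (Minimax number of cells).** *Fix $s\ge1$ and $\alpha\in(0,1/2]$. There are constants $c,C>0$, depending only on $s$ and $\alpha$, such that for all $p\ge\max\{8,2s\}$, $\kappa\ge3$ and $0<\varepsilon\le3^{-s-3}\alpha$,*

$$
c\,\Psi^s\,\frac{\log p}{\varepsilon^2}\ \le\ N^\star\ \le\ C\,\Psi^s\,\frac{\log p}{\varepsilon^2}.
$$

*A non-adaptive screen attains the upper bound. The lower bound holds even if every perturbation is a knockout of one binary variable and there are no latent variables.*

**Remark 1 (Interpretation).** Screens with at most $s$ perturbations per cell need order $p^s\varepsilon^{-2}\log p$ cells (Proposition 4). For fixed $\kappa$ and $\varepsilon$, multiplexing halves the exponent of $p$. All $\binom p2$ double perturbations can then be calibrated, with arbitrary genetic interactions, for the order of cells that a conventional screen spends on single perturbations. Most queried conditions are never run in isolation. The saving is unbounded exactly when $\kappa\log^3(1/\varepsilon)=o(p)$.

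The same law holds for the labels used in selective calibration. Call labels $\widehat Z_{A,i}\in\{0,1\}$ *$\varepsilon$-correct* if, for every query:

- $\widehat Z_{A,i}=0$ whenever $Y_i$ is neither changed directly by $A$ nor a descendant of a changed node;
- $\widehat Z_{A,i}=1$ whenever the laws of $Y_i$ under $P_A$ and $P_\emptyset$ differ by more than $2\varepsilon$ in Kolmogorov distance.

**Corollary 1 (Partial causal structure learning).** *In the range of Theorem 1, the minimax cost of producing $\varepsilon$-correct labels with probability at least $3/4$ is $\Theta(\Psi^s\varepsilon^{-2}\log p)$.*

Learning which targets are affected therefore costs as much, in order, as calibrating every target, including the affected ones.

## 5 Coverage under Contaminated Calibration

Let $\rho_b=\prod_{v\in V_b}dQ_v/dP_v$, viewed as a function of all the variables. The upper bounds rest on the following inequality. Its complex form is what permits extrapolation in Section 6.

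**Lemma 1 (Graph-free second moment).** *For every $A\subseteq[p]$ and all complex numbers $z_b$,*

$$
\mathbb E_{P_A}\Big|\prod_{b\notin A}\big(1+z_b(\rho_b-1)\big)\Big|^2\le\prod_{b\notin A}\big(1+\kappa_b|z_b|^2\big).
$$

*Moreover, $L_\theta=\prod_{b\notin A}(1+\theta(\rho_b-1))$ is the density of $P_{A,\theta}$ with respect to $P_A$. Under Assumption 1, it follows that $\chi^2(P_{A,\theta}\|P_A)\le e^{\kappa p\theta^2}-1$.*

**Theorem 2 (Conformal coverage from contaminated carriers).** *Under Assumption 1, run a fixed number of cells at dose $\theta$, and set*

$$
\Delta=e^{\kappa p\theta^2}-1,\qquad \alpha'=\alpha-\sqrt{\Delta\,\alpha(1-\alpha)}.
$$

*Suppose $\alpha'>0$. For any $A\subseteq[p]$ and fixed score $R$, let $n$ be the number of carriers of $A$. Let $\hat q$ be the $\lceil(n+1)(1-\alpha')\rceil$-th smallest value among their scores and $+\infty$. Then an independent cell from $P_A$ satisfies $\mathbb P(R\le\hat q)\ge1-\alpha$.*

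**Example 2 (A genome-scale design).** Take $p=20{,}000$, $\kappa=9$ and five perturbations per cell on average. Each gene gets five times as many calibration cells as in a one-per-cell screen of equal size, and over 99% of them carry another perturbation. Calibrating at $\alpha'=0.068$ guarantees 90% coverage for each query, in every model of the class.

Orthogonality also helps when each cell has one perturbation.

**Proposition 1 (Contamination in single-perturbation screens).** *Fix a score $R$ and $n$ distinct perturbations, each of strength at most $\kappa$. Suppose a fraction $\delta$ of them change the law of $R$. Draw one cell under each, and let $\hat q$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest value among their scores and $+\infty$. If the test perturbation leaves the law of $R$ unchanged, then an independent test cell satisfies*

$$
\mathbb P(R\le\hat q)\ \ge\ 1-\alpha-\frac{\alpha}{n}-\frac12\sqrt{\frac{\kappa\delta}{n}}.
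$$

**Remark 2 (Comparison with worst-case contamination).** The loss in Theorem 1 of Asiaee et al. (2026) tends to $\delta/(1-\delta)$ as $n$ grows. The loss above tends to zero even for $\delta=1$. The settings differ: they allow arbitrary contaminating scores, whereas we apply one score function to perturbations of bounded strength.

## 6 Algorithms

### 6.1 Extrapolation to dose zero

At a single dose, Lemma 1 guarantees bias $O(\varepsilon)$ only for $\theta=O(\varepsilon/\sqrt{\kappa p})$. This costs a factor $\varepsilon^{-s}$ in cells. We instead use several larger doses and extrapolate to zero.

**Algorithm 1: Calibration by dose extrapolation.** Input: $\kappa\ge1$, accuracy $\varepsilon$, failure probability $\eta$.

1. Set $r=\lceil\log_2(8/\varepsilon)\rceil$ and $n=\lceil2048\,\varepsilon^{-2}\log(4p^{s+1}/\eta)\rceil$.
2. If $r^{3/2}\sqrt{\kappa p}>p$, use the *direct design*. Run $n$ cells with $I=A$ for each $A\in\mathcal A_s$, let $\widehat F_{A,i}$ be the empirical distribution function of their scores, and go to Step 5.
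3. For $j=1,\dots,r$, run $\lceil2n\theta_j^{-s}\rceil$ cells at dose $\theta_j$, where
$$
t_j=\frac{(2j-1)\pi}{4r},\qquad \theta_j=\frac14\sqrt{\frac r{\kappa p}}\,\sin^2t_j,\qquad w_j=\frac{(-1)^{j-1}\cot t_j}{r}.
$$
4. Let $\widehat F^{(j)}_{A,i}$ be the empirical distribution function of $R_{A,i}$ on the first $n$ carriers of $A$ in batch $j$. Set $\widehat F_{A,i}=\sum_jw_j\widehat F^{(j)}_{A,i}$. If some batch has too few carriers, set $\widehat F_{A,i}=0$.
5. Return $\widehat F_{A,i}$ and $\hat q_{A,i}=\inf\{y:\widehat F_{A,i}(y)\ge1-\alpha+\varepsilon/2\}$.

**Proposition 2 (Upper bound).** *Let $p\ge2$, $\kappa\ge1$, $0<\varepsilon<\alpha\le1/2$ and $\eta\in(0,1)$. Algorithm 1 uses at most $4n\big(16\min\{p,r^{3/2}\sqrt{\kappa p}\}\big)^s$ cells. Under Assumption 1, with probability at least $1-\eta$,*

$$
\max_{A\in\mathcal A_s,\ i\in[p]}\|\widehat F_{A,i}-F_{A,i}\|_\infty\le\varepsilon/2, \tag{2}
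$$

*and on this event the thresholds are $\varepsilon$-calibrated.*

Taking $R_{A,i}=Y_i$ in (2) estimates every marginal response distribution. Intervals can therefore be built without a pretrained predictor.

**Complexity.** Once its carriers are located, a query requires sorting $rn$ scores.

### 6.2 Auditing an unknown strength

Let $\nu$ be any distribution on $\mathcal A_s$ describing the queries of interest, and let $\gamma$ be a tolerated fraction of failures.

**Algorithm 2: Audited calibration.** Set $J=\lceil\log_4p\rceil$, $\eta'=\eta/(3J+3)$ and $M=\lceil\gamma^{-1}\log(1/\eta')\rceil$. For $j=0,\dots,J$, using fresh cells:

1. Run Steps 1–4 of Algorithm 1 with inputs $(4^j,\varepsilon/4,\eta')$ to obtain $\widehat F$.
2. Draw $M$ sets independently from $\nu$. For each drawn $A$, run $\lceil32\varepsilon^{-2}\log(2pM/\eta')\rceil$ cells with $I=A$, giving empirical distribution functions $\widetilde F_{A,i}$.
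3. Stop if $j=J$, or if $\|\widehat F_{A,i}-\widetilde F_{A,i}\|_\infty\le\varepsilon/4$ for all drawn $A$ and all $i$. On stopping, apply Step 5 of Algorithm 1 with accuracy $\varepsilon$.

**Proposition 3 (Validity without Assumption 1).** *Let $p\ge2$, $0<\varepsilon<\alpha\le1/2$ and $\gamma,\eta\in(0,1/2)$. For an arbitrary family of laws $(P_I)$, the following hold together with probability at least $1-\eta$.*

*(a) Outside a collection of sets $A$ of $\nu$-mass at most $\gamma$, inequality (1) holds for all targets $i$.*

*(b) If the laws come from $\mathcal M(p,\kappa)$ with $\kappa\ge1$, the number of cells is*

$$
O_s\Big(\Psi^s\varepsilon^{-2}\log\frac p\eta+\gamma^{-1}\varepsilon^{-2}\log^3\frac p{\gamma\eta}\Big).
$$

## 7 Limits on Every Screen

**Proposition 4 (Lower bound).** *In the range of Theorem 1, take $R_{A,i}=Y_i$. There is a finite family of knockout models in $\mathcal M(p,\kappa)$, including a null model whose observable laws do not depend on $\kappa$, with the following property. Suppose a screen is $\varepsilon$-calibrated with probability at least $3/4$ in every member. Then in the null model*

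$$
\mathbb EN\ge c\,\Psi^s\varepsilon^{-2}\log p.
$$

*If the screen uses at most $s$ perturbations per cell, $\Psi$ may be replaced by $p$. Both statements also hold for $\varepsilon$-correct labels.*

In the hard models, one target responds to one combination $A$. The response is multiplied by a hidden *mask* that senses how many other genes are perturbed. Cells with few perturbations rarely carry $A$, and in cells with many the mask averages to nearly zero. The main step is to construct a bounded mask that switches off after only $\sqrt{p/\kappa}/\log^{3/2}(1/\varepsilon)$ additional perturbations.

**Remark 3 (The exceptional fraction is necessary).** Apply Proposition 4 with $\kappa=p$. A screen that calibrates every query without a bound on $\kappa$ must use order $p^s\varepsilon^{-2}\log p$ cells, even on a null model of strength $3$. The savings of Proposition 3 are therefore impossible with $\gamma=0$.

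## 8 Conclusion

The fact that perturbations act on separate mechanisms is enough to reduce the cost of calibration from $p^s$ to $p^{s/2}$ cells, up to a logarithm, at fixed strength and accuracy. No adaptive design improves this rate.

The results are theoretical, and we report no experiments. The constants in Algorithm 1 are too large for present screen sizes, where Theorem 2 is the directly usable statement. Assumption 1 excludes point interventions on continuous variables. The model also excludes competition between guides for shared machinery. In both cases only Proposition 3(a) applies. Sharp constants, and the optimal rate under a general cap on perturbations per cell, remain open.

---

# Supplementary Material

## A Proof of Lemma 1

**Step 1 (Densities).** Let $\ell_v=dQ_v/dP_v$, chosen jointly measurable in the node and its parents. For $I\supseteq A$, the factorization over the DAG gives $dP_I/dP_A=\prod_{b\in I\setminus A}\rho_b$. Averaging over the independent inclusions of the $b\notin A$ gives $dP_{A,\theta}/dP_A=L_\theta$.

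**Step 2 (A supermartingale).** Number the nodes in topological order. For $b\notin A$ and $t\ge0$, define

$$
M_{b,t}=\prod_{v\in V_b,\,v\le t}\ell_v,\qquad c_{b,t}=\prod_{v\in V_b,\,v>t}(1+\chi_v),
$$

$$
\begin{aligned}
\Phi_{b,t}&=|1+z_b(M_{b,t}-1)|^2+|z_b|^2(c_{b,t}-1)M_{b,t}^2\\
&=|1-z_b|^2+2\operatorname{Re}\big(z_b(1-\bar z_b)\big)M_{b,t}+|z_b|^2c_{b,t}M_{b,t}^2.
\end{aligned}
$$

The first expression shows that $\Phi_{b,t}\ge0$.

Suppose $t\in V_b$. Under $P_A$, given the earlier nodes, $\ell_t$ has mean $1$ and second moment at most $1+\chi_t$. The second expression then gives $\mathbb E[\Phi_{b,t}\mid\text{earlier nodes}]\le\Phi_{b,t-1}$.

Since the blocks are disjoint, at most one factor of $\prod_{b\notin A}\Phi_{b,t}$ changes at each step. The product is therefore a nonnegative supermartingale. It starts at $\prod_{b\notin A}(1+\kappa_b|z_b|^2)$ and ends at the squared modulus in the lemma. In particular, under Assumption 1,

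$$
\mathbb E_{P_A}|L_z|^2\le e^{\kappa p|z|^2}\qquad\text{for all }z\in\mathbb C. \tag{3}
$$

Taking $z=\theta$ gives the $\chi^2$ bound. ∎

## B Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Condition on which cells are carriers. The carriers are then i.i.d. from $P_{A,\theta}$. Let $u$ and $u'$ be the probabilities, given the data, that a fresh score exceeds $\hat q$ under $P_A$ and $P_{A,\theta}$ respectively. Exchangeability gives $\mathbb Eu'\le\alpha'$.

For any event $E$, Cauchy–Schwarz and Lemma 1 give

$$
|P_{A,\theta}(E)-P_A(E)|=\big|\mathbb E_{P_A}[(\mathbf 1_E-P_A(E))(L_\theta-1)]\big|\le\sqrt{\Delta P_A(E)(1-P_A(E))}.
$$

Hence $u'\ge\psi(u)$, where $\psi(x)=x-\sqrt{\Delta x(1-x)}$ is convex. Jensen's inequality gives $\psi(\mathbb Eu)\le\alpha'=\psi(\alpha)$.

Since $\psi(0)=0$ and $\psi(\alpha)>0$, convexity gives $\psi(x)\ge(x/\alpha)\psi(\alpha)>\psi(\alpha)$ for $x>\alpha$. Thus $\mathbb Eu\le\alpha$. ∎

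**Proof of Proposition 1.** Let $F_a$ be the distribution function of $R$ under perturbation $a$. Let $\bar F$ be the average of these $n$ functions, and $F$ the control distribution function. Let $B$ be the set of $\delta n$ perturbations with $F_a\ne F$.

For $a\ne b$, the product $\rho_a\rho_b$ is a density with respect to $P_\emptyset$. The functions $\rho_a-1$ are therefore orthogonal under $P_\emptyset$. Their squared norms are at most $\kappa$ by Lemma 1. Consequently, for every $y$,

$$
|\bar F(y)-F(y)|=\frac1n\Big|\mathbb E_{P_\emptyset}\Big[(\mathbf 1\{R\le y\}-F(y))\sum_{a\in B}(\rho_a-1)\Big]\Big|\le\frac12\sqrt{\frac{\kappa\delta}n}.
$$

Let $k=\lceil(n+1)(1-\alpha)\rceil$. If $k>n$, coverage is one. Otherwise we claim that $\mathbb E\bar F(\hat q)\ge(k-1)/n$. This is trivial for $k=1$.

For $k\ge2$, let $R_a$ be the calibration scores, and let $T_a$ be the $(k-1)$-th smallest after removing $R_a$. Then $T_a$ is independent of $R_a$, and $R_{(k-1)}\le T_a\le\hat q$. So

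$$
\sum_a\mathbb EF_a(\hat q)\ge\sum_a\mathbb P(R_a\le T_a)\ge\sum_a\mathbb P(R_a\le R_{(k-1)})\ge k-1.
$$

The coverage is $\mathbb EF(\hat q)$, and $(k-1)/n\ge1-\alpha-\alpha/n$. The result follows. ∎

## C Proof of Proposition 2

Write $K=\kappa p$ and $\bar\theta=\frac14\sqrt{r/K}$. Note that $|\mathcal A_s|\le2p^s$. First suppose that the dose design is used. Then $r^3\le p^2/K\le K$, so $\bar\theta\le1/4$ and the doses are probabilities.

**Step 1 (Weights).** The points $x_j=\sin^2t_j$ are the zeros of the degree-$r$ polynomial $\omega$ defined by $\omega(\sin^2t)=\cos(2rt)$. We have

$$
\omega(0)=1,\qquad \omega'(x_j)=-\frac{r(-1)^{j-1}}{\sin t_j\cos t_j}.
$$

The Lagrange weight for evaluation at zero is $\omega(0)/(-x_j\omega'(x_j))=w_j$. Thus $\sum_jw_jf(\theta_j)=f(0)$ for every polynomial $f$ of degree less than $r$.

From $\cot t\le1/t$, $\sin t\ge2t/\pi$ and $\sum_{j\ge1}(2j-1)^{-2}=\pi^2/8$, we obtain

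$$
\sum_jw_j^2\le2,\qquad\sum_j|w_j|\le\sqrt{2r},\qquad\theta_j\ge\frac{(2j-1)^2}{16\,r^{3/2}\sqrt K}.
$$

**Step 2 (Cells).** The number of cells is at most $3n\sum_j\theta_j^{-s}\le4n(16r^{3/2}\sqrt K)^s$.

The number of carriers of $A\in\mathcal A_s$ in a batch is binomial with mean at least $2n$. By Chernoff's bound it is below $n$ with probability at most $e^{-n/4}$. Some set lacks carriers in some batch with probability at most $2p^sre^{-n/4}\le\eta/2$.

**Step 3 (Bias).** Fix $A$, $i$ and $y$, and consider the polynomial

$$
G(z)=\mathbb E_{P_A}[\mathbf 1\{R_{A,i}\le y\}L_z]=\sum_kG_kz^k.
$$

Then $G(0)=F_{A,i}(y)$ and $G(\theta)=P_{A,\theta}(R_{A,i}\le y)$. By (3), $|G(z)|\le e^{r/2}$ on the circle $|z|=4\bar\theta$. Cauchy's estimate gives $|G_k|\le e^{r/2}(4\bar\theta)^{-k}$.

On $[0,\bar\theta]$, the terms of degree at least $r$ therefore sum to at most $\frac43(\sqrt e/4)^r$ in absolute value. By Step 1 and the inequality $r(e/4)^r\le1$,

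$$
\Big|\sum_jw_jG(\theta_j)-G(0)\Big|\le\tfrac43\sqrt{2r}\,(\sqrt e/4)^r\le2\cdot2^{-r}\le\varepsilon/4.
$$

**Step 4 (Sampling error).** Fix $(A,i)$. Condition on which cells carry $A$, and suppose each batch has enough carriers. The selected cells are independent, and those in batch $j$ have law $P_{A,\theta_j}$.

We can write $\widehat F_{A,i}(y)=\sum_cu_c\mathbf 1\{R_c\le y\}$, where $u_c=w_j/n$ in batch $j$. Thus $\sum_cu_c^2\le2/n$. Let $W=\|\widehat F_{A,i}-\mathbb E\widehat F_{A,i}\|_\infty$. Symmetrization with independent signs $\sigma_c$ gives

$$
\mathbb EW\le2\,\mathbb E\sup_y\Big|\sum_c\sigma_cu_c\mathbf 1\{R_c\le y\}\Big|\le4\sqrt{2/n}\le\varepsilon/8.
$$

The middle inequality follows by sorting the scores and applying Doob's $L^2$ maximal inequality to the signed partial sums.

Changing cell $c$ changes $W$ by at most $|u_c|$. McDiarmid's inequality gives $\mathbb P(W>\varepsilon/4)\le e^{-n\varepsilon^2/64}$. Summed over at most $2p^{s+1}$ queries, this is at most $\eta/2$. Together with Steps 2 and 3, this proves (2).

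The direct design uses at most $2np^s$ cells and has no bias. The same argument with $u_c=1/n$ proves (2) for it, without Assumption 1.

**Step 5 (Thresholds).** Suppose $\|\widehat F_{A,i}-F_{A,i}\|_\infty\le\varepsilon/2$. The estimate need not be monotone, but it is a right-continuous step function running from $0$ to $1$, because the weights sum to one. So the infimum defining $\hat q_{A,i}$ is attained, and $F_{A,i}(\hat q_{A,i})\ge1-\alpha$.

For $y<\hat q_{A,i}$ we have $\widehat F_{A,i}(y)<1-\alpha+\varepsilon/2$, and hence $F_{A,i}(y)<1-\alpha+\varepsilon$. This proves (1). ∎

## D Proof of Proposition 3

In a given round, call $A$ *bad* if $\|\widehat F_{A,i}-F_{A,i}\|_\infty>\varepsilon/2$ for some $i$. Call round $j$ *adequate* if it uses the direct design or the laws come from $\mathcal M(p,4^j)$. Round $J$ uses the direct design, so it is adequate.

In each round, each of the following statements fails with probability at most $\eta'$.

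1. All audit estimates are within $\varepsilon/8$ of the truth. This follows from a union bound and the inequality $\mathbb P(\|\widetilde F-F\|_\infty>t)\le2e^{-2mt^2}$ for $m$ samples (Massart, 1990).
2. If the bad sets have $\nu$-mass above $\gamma$, one of them is drawn. This holds because $(1-\gamma)^M\le\eta'$.
3. If the round is adequate, all $\widehat F_{A,i}$ are within $\varepsilon/8$ of the truth. This is Proposition 2.

With probability at least $1-\eta$, all three hold in every round that is run. On this event, drawing a bad set produces a discrepancy above $3\varepsilon/8$, so the audit fails. An adequate round has no bad sets and passes the audit. At the stopping round, the bad sets therefore have mass at most $\gamma$. Step 5 of Appendix C gives (a).

The algorithm stops no later than the first adequate round, so every round that is run has $4^j\le4\kappa$. Only the last of them can use the direct design. The cost bounds of the dose rounds grow geometrically, so Proposition 2 gives the first term in (b). The audits use at most $(J+1)M\lceil32\varepsilon^{-2}\log(2pM/\eta')\rceil$ cells, which gives the second. ∎

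## E Proof of Proposition 4

Put $\tau=1/(1+\kappa)\le1/4$. For a bit $D_b$, define

$$
v_b=\frac{D_b-\tau}{1/2-\tau}\in[-1,3].
$$

If $D_b\sim\mathrm{Bern}(\tau)$, then $v_b$ has mean $0$ and variance at most $16\tau$. If $D_b\sim\mathrm{Bern}(1/2)$, it has mean $1$ and variance at most $4$.

### E.1 The mask

Let $\mathbb E_k$ denote expectation over $p-s$ independent bits, of which $k$ are $\mathrm{Bern}(1/2)$ and the rest are $\mathrm{Bern}(\tau)$.

**Lemma 2 (A mask that switches off early).** *Let $0<u\le1/3$ and $k_0=\max\{1,\sqrt{p/\kappa}/\log^{3/2}(1/u)\}$. There is a symmetric function $h:\{0,1\}^{p-s}\to[-1,1]$ such that $g(k)=\mathbb E_kh$ satisfies*

$$
\frac u2\le g(0)\le2u,\qquad\binom{k+s}{s}g(k)^2\le C_su^2k_0^s\quad\text{for }0\le k\le p-s.
$$

*Proof.* We construct $h$ and parameters $\lambda,r$ so that $u/2\le g(0)\le2u$ and

$$
k^sg(k)^2\le4u^2\Big(\frac s{\lambda r}\Big)^s,\qquad\frac1{\lambda r}\le C'_sk_0. \tag{4}
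$$

This suffices, because $\binom{k+s}s\le(2k)^s$ for $k\ge1$ and $k_0\ge1$. We use two elementary facts: $k^se^{-\lambda k}\le(s/\lambda)^s$, and clipping a real number $x$ to $[-1,1]$ changes it by at most $x^2/4$.

**Step 1 (Exponential profiles).** For $\zeta\in\mathbb C$, set

$$
H_\zeta=\prod_b\big(1+(e^\zeta-1)v_b\big),\qquad\text{so that}\qquad\mathbb E_kH_\zeta=e^{\zeta k}.
$$

Let $0<\lambda\le1/20$ and $|\zeta+\lambda|\le\lambda/2$. Then $|e^\zeta|^2\le e^{-\lambda}$ and $|e^\zeta-1|\le|\zeta|\le3\lambda/2$.

A factor with a $\mathrm{Bern}(\tau)$ bit has mean squared modulus at most $1+36\tau\lambda^2$. For a $\mathrm{Bern}(1/2)$ bit the bound is $e^{-\lambda}+9\lambda^2\le e^{-\lambda/2}$. Hence

$$
\mathbb E_k|H_\zeta|^2\le\exp(36p\tau\lambda^2-\lambda k/2). \tag{5}
$$

**Step 2 (The case $u>e^{-41s}$).** Take $r=1$ and $\lambda=\min\{1/20,\,1/(12\sqrt{p\tau})\}$. Every factor of $H_{-\lambda}$ is positive. Let $h=\min\{uH_{-\lambda},1\}$.

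Then $0\le g(k)\le ue^{-\lambda k}$. By (5), $g(0)\ge u-u^2e^{1/4}/4\ge u/2$. Since $\log(1/u)<41s$, both parts of (4) follow.

From now on assume $u\le e^{-41s}$, and set

$$
r=\Big\lfloor\frac{\log(1/u)}{41s}\Big\rfloor,\qquad d=rs,\qquad\lambda=\min\Big\{\frac1{20},\sqrt{\frac r{p\tau}}\Big\},\qquad\sigma=\frac{4d}\lambda.
$$

Here $1/(\lambda r)=\max\{20/r,\sqrt{p\tau}/r^{3/2}\}$ and $r\ge\log(1/u)/(82s)$. This gives the second part of (4).

**Step 3 (The desired profile).** The normalized Dirichlet kernel is the polynomial

$$
\Pi(x)=\prod_{j=1}^r\Big(1-\frac x{\sin^2(j\pi/(2r+1))}\Big),\qquad\Pi(\sin^2t)=\frac{\sin((2r+1)t)}{(2r+1)\sin t}.
$$

It satisfies $\sqrt x\,|\Pi(x)|\le1/(2r+1)$ on $[0,1]$. Substituting the imaginary value $t=\sqrt{-1}\,\log(1+\sqrt2)$ gives $\Pi(-1)\le(1+\sqrt2)^{2r+1}/6\le6^r$.

Write $\Pi(x)^s=\sum_{j=0}^db_jx^j$. All roots are positive, so the coefficients alternate in sign and $\sum_j|b_j|=\Pi(-1)^s\le6^d$.

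Define $g_0(k)=\Pi(k/\sigma)^se^{-\lambda k}$, and put $x=k/\sigma$. For $x\le1$ we have $x^{s/2}|g_0(k)|\le(2r+1)^{-s}$. The same bound holds for $x\ge1$, since

$$
x^{s/2}|g_0(k)|\le\big(6x^{3/2}e^{-4x}\big)^d\le9^{-d}\le(2r+1)^{-s}.
$$

Therefore $g_0(0)=1$ and

$$
k^sg_0(k)^2\le\Big(\frac\sigma{(2r+1)^2}\Big)^s\le\Big(\frac s{\lambda r}\Big)^s. \tag{6}
$$

**Step 4 (Realizing the profile).** The function

$$
H=\sum_{j=0}^db_j\,\sigma^{-j}\,\partial_\zeta^jH_\zeta\Big|_{\zeta=-\lambda}
$$

is real and symmetric, and $\mathbb E_kH=g_0(k)$.

Apply Cauchy's integral formula on $|\zeta+\lambda|=\lambda/2$, followed by Minkowski's inequality and (5). This gives

$$
(\mathbb E_kH^2)^{1/2}\le\sum_j|b_j|\,j!\Big(\frac2{\lambda\sigma}\Big)^je^{18r-\lambda k/4}\le6^de^{18r-\lambda k/4}.
$$

We used $p\tau\lambda^2\le r$, $2/(\lambda\sigma)=1/(2d)$ and $j!\le d^j$. Thus $\mathbb E_kH^2\le e^{40d-\lambda k/2}$.

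**Step 5 (Clipping).** Let $h$ be $uH$ clipped to $[-1,1]$. Since $u\le e^{-41d}$,

$$
|g(k)-ug_0(k)|\le\tfrac14u^2\,\mathbb E_kH^2\le\tfrac14u\,e^{-d-\lambda k/2}.
$$

In particular, $g(0)\in[3u/4,5u/4]$. Also

$$
k^{s/2}e^{-d-\lambda k/2}\le e^{-rs}(s/\lambda)^{s/2}\le\big(s/(\lambda r)\big)^{s/2}.
$$

Combining this with (6) proves the first part of (4). ∎

### E.2 The models

Let $U_1,\dots,U_p$ be independent latent fair bits. The observed gene $X_b$ equals $U_b$, flipped independently with probability $\tau$. Perturbation $b$ is $\mathrm{do}(X_b=0)$, which has strength $1/\tau-1=\kappa$.

Put $D_b=U_b\oplus X_b$. Under $P_I$, the pairs $(X_b,D_b)$ are independent across $b$, with the following laws.

- If $b\notin I$, then $X_b$ is a fair bit and $D_b\sim\mathrm{Bern}(\tau)$ is independent of it.
- If $b\in I$, then $X_b=0$ and $D_b\sim\mathrm{Bern}(1/2)$.

In particular, the vector $D$ is independent of the observed vector $X$ under every $P_I$.

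In the *null model*, $Y_1,\dots,Y_p$ are uniform on $[0,1]$ and have no parents. Its observable laws do not involve $\tau$.

Set $u=3^{s+2}\varepsilon/\alpha\le1/3$ and take $h$ from Lemma 2. Let $\varphi=1$ on $[0,1/2]$ and $\varphi=-1$ on $(1/2,1]$. For $|A|=s$ and $i\in[p]$, *model $(A,i)$* differs from the null only in the mechanism of $Y_i$. Given $(U,X)$, this target has density

$$
1-\varphi(y)\,3^{-s}\,h\big((D_b)_{b\notin A}\big)\prod_{a\in A}v_a.
$$

This is a density because $|h|\le1$, $|v_a|\le3$ and $\int_0^1\varphi=0$.

Now integrate out $D$. Under $P_I$, the observed variables have their null law, except that $Y_i$ is independent of the others with density $1-\mu_A(I)\varphi(y)$. Here

$$
\mu_A(I)=\begin{cases}3^{-s}g(|I|-s),&A\subseteq I,\\0,&\text{otherwise.}\end{cases}
$$

A set of size $k+s$ has $\binom{k+s}s$ subsets of size $s$. So Lemma 2 gives, for every $I$,

$$
\sum_{|A|=s}\mu_A(I)^2\le C_su^2k_0^s. \tag{7}
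$$

If $|I|\le s$, the sum is at most $4u^2$.

### E.3 Reduction to testing

Write $\mathbb P_{\rm null}$ and $\mathbb P_{A,i}$ for the laws of the screen's transcript. In model $(A,i)$ we have $\mu_A(A)\ge9\varepsilon/(2\alpha)$. Since $\varepsilon\le\alpha/2$ and $\alpha\le1/2$,

$$
F_{A,i}(1-\alpha+\varepsilon)=1-\alpha+\varepsilon-\mu_A(A)(\alpha-\varepsilon)\le1-\alpha-\tfrac54\varepsilon. \tag{8}
$$

Calibration thus forces $\hat q_{A,i}>1-\alpha+\varepsilon$ in model $(A,i)$. In the null model it forces $\hat q_{A,i}\le1-\alpha+\varepsilon$. The event $E_A=\{\hat q_{A,i}\le1-\alpha+\varepsilon\text{ for all }i\}$ therefore satisfies

$$
\mathbb P_{\rm null}(E_A)\ge\tfrac34,\qquad\mathbb P_{A,i}(E_A)\le\tfrac14\quad\text{for all }i. \tag{9}
$$

For labels, take $E_A=\{\widehat Z_{A,i}=0\text{ for all }i\}$. The null targets have no parents. In model $(A,i)$, applying $A$ moves the law of $Y_i$ by $\mu_A(A)/2>2\varepsilon$ in Kolmogorov distance. So (9) holds again.

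### E.4 Information collected by an adaptive screen

Fix $A$, and define

$$
\Lambda_A=\sum_{c\le N}\mu_A(I_c)^2,\qquad t=4\,\mathbb E_{\rm null}\Lambda_A,\qquad B=E_A\cap\{\Lambda_A\le t\}.
$$

By (9) and Markov's inequality, $\mathbb P_{\rm null}(B)\ge1/2$.

Let $m_c=\mu_A(I_c)$ if $c\le N$ and $\sum_{c'\le c}\mu_A(I_{c'})^2\le t$. Otherwise let $m_c=0$. Each $m_c$ is determined before cell $c$ is observed, and $\sum_cm_c^2\le t$. Put

$$
L_i=\prod_c\big(1-m_c\varphi(Y_{c,i})\big),\qquad\bar L=\frac1p\sum_{i=1}^pL_i.
$$

On $B$, the variable $L_i$ equals $d\mathbb P_{A,i}/d\mathbb P_{\rm null}$.

Under the null, given the past and $I_c$, the signs $\varphi(Y_{c,1}),\dots,\varphi(Y_{c,p})$ are independent and fair. Hence $L_i$, $L_iL_j$ for $i\ne j$, and $L_i^2/\prod_c(1+m_c^2)$ are all terminal values of martingales with mean one. So the $L_i$ are uncorrelated, with $\mathbb E_{\rm null}L_i^2\le e^t$. It follows that $\operatorname{Var}_{\rm null}\bar L\le e^t/p$. Therefore

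$$
\frac14\ge\frac1p\sum_i\mathbb P_{A,i}(B)=\mathbb E_{\rm null}[\mathbf 1_B\bar L]\ge\frac12-\frac12\,\mathbb E_{\rm null}|\bar L-1|\ge\frac12-\frac12\sqrt{e^t/p}.
$$

This gives $\mathbb E_{\rm null}\Lambda_A\ge\frac14\log(p/4)$. Summing over $A$ and applying (7),

$$
\frac14\binom ps\log\frac p4\le C_su^2k_0^s\ \mathbb E_{\rm null}N.
$$

We have $\binom ps\ge(p/s)^s$, $\log(p/4)\ge\frac13\log p$ and $p/k_0=\min\{p,\sqrt{\kappa p}\log^{3/2}(1/u)\}$. The ratio $u/\varepsilon$ depends only on $s$ and $\alpha$, and $\log(1/u)\ge1$, so $\log(1/u)\ge c_{s,\alpha}\log(1/\varepsilon)$. This proves $\mathbb E_{\rm null}N\ge c\Psi^s\varepsilon^{-2}\log p$.

If every $|I_c|\le s$, use the bound $4u^2$ in place of (7). This replaces $\Psi$ by $p$. ∎

## F Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Proposition 2 with $\eta=1/4$ gives the upper bound, and Proposition 4 gives the lower bound. It remains to remove the latent variables.

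In each model of Appendix E.2, add an observed root $W\sim\mathrm{Unif}[0,1]$ and substitute $T(W)$ for $U$. Here $T:[0,1]\to\{0,1\}^p$ is constant on each of $m$ equal intervals. For every $T$, this is a fully observed knockout model of strength $\kappa$. Its observation space does not depend on $m$ or $T$.

Fix a screen that succeeds with probability at least $3/4$ on all these models, and let $N_{\max}$ bound its stopping time. Draw the $m$ values of $T$ independently and uniformly. Until two cells have $W$ in the same interval, each cell receives a fresh uniform $U$. Averaged over $T$, the transcript is therefore within $N_{\max}^2/m$ in total variation of the transcript in the latent model with an independent $W$ appended.

The null targets remain uniform for every $T$. In model $(A,i)$, the law of large numbers and (8) show that $F_{A,i}(1-\alpha+\varepsilon)<1-\alpha$ with probability tending to one over $T$.

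Letting $m\to\infty$, we find that the screen satisfies (9) in the latent models. Its expected number of cells in the latent null model is at most its cost. Appendix E.4 uses only (7) and (9), and the appended $W$ acts as external randomization. The same lower bound follows. ∎

**Proof of Corollary 1.** Run Algorithm 1 with $R_{A,i}=Y_i$ and $\eta=1/4$, and set

$$
\widehat Z_{A,i}=\mathbf 1\big\{\|\widehat F_{A,i}-\widehat F_{\emptyset,i}\|_\infty>\varepsilon\big\}.
$$

On the event (2), the estimated distance is within $\varepsilon$ of the true distance. The true distance is zero for a target that is neither changed by $A$ nor a descendant of a changed node. The labels are therefore $\varepsilon$-correct. The lower bound is part of Proposition 4. ∎
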